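# Pure Versus Mixed Polyhedral Control Barrier Functions For Switched Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polyhedral control barrier functions (CBFs) of Kamali, Berger and Sankaranarayanan require, at each boundary state, one mode that decreases all active pieces. Control invariance only requires a convex combination of modes to do so. We call these two kinds of certificate *pure* and *mixed*, and ask how many pieces purity costs. For $m$ modes in dimension $n\ge2$, we convert any mixed CBF with a bounded invariant set, $k$ pieces and relative margin $\varepsilon$ into a pure CBF with at most $C(n,k,m)\,\varepsilon^{-\lfloor (n-1)/2\rfloor}$ pieces. The exponent is optimal when $m\ge n/2$, even if the mixed CBF is a simplex, only one state must be certified, and unions of barriers are allowed. If the modes share one matrix, $\binom{k+m}{m}$ pieces suffice regardless of the margin, but $2^n$ may be needed when $k=n+1$. For unbounded invariant sets, conversion can be impossible. The unsafe sets in the lower bounds are finite unions of half-spaces.

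## 1 Introduction

We study the size of polyhedral safety certificates for switched affine systems $\dot x=A_lx+b_l$, in which the controller selects the mode $l$. Kamali, Berger and Sankaranarayanan [1] synthesize such certificates as maxima of affine functions. The complexity bound for their search is exponential in the number of pieces. They therefore compute many barriers with two or three pieces and take the union of the invariant sets, which yields a *min-max* CBF.

At a corner of the invariant set, their decrease condition asks for a *single* mode that decreases every active piece. This is what their switching rule relies on. Safety needs less, because the controller can slide along the corner by mixing modes. Suppose that a small barrier exists once mixing is allowed. Must there be a barrier that satisfies the single-mode condition, and how large must it be?

Let $q=\lfloor (n-1)/2\rfloor$, where $n\ge2$ is the dimension. We prove the following.

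- A bounded mixed CBF with margin $\varepsilon$ can be made pure with $O(\varepsilon^{-q})$ pieces, for fixed dimension and fixed numbers of modes and original pieces (Theorem 10).
- With $q+1$ modes, $\Omega(\varepsilon^{-q})$ pieces can be necessary, and min-max unions do not help (Theorem 16). The cost is thus independent of the margin in the plane, and of order $1/\varepsilon$ in dimensions three and four.
- The dependence on $\varepsilon$ disappears if all $A_l$ are equal (Theorem 9). Even so, the system $\dot x=\pm e_j$ needs exactly $2^n$ pure pieces to stay in a box, against $n+1$ mixed pieces (Theorem 17).
- A two-mode system in $\mathbb R^3$ has an unbounded mixed CBF with three pieces and no pure CBF at all (Theorem 18).

The exponent has a geometric explanation. Along a face of dimension $d$, one can discretize the position on the face, using $\varepsilon^{-d}$ pieces, or the normal direction, using $\varepsilon^{-(n-1-d)}$ pieces. The cheaper choice costs at most $\varepsilon^{-q}$. The main difficulty is to join the two discretizations so that their costs add rather than multiply.

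*Organization:* Section 2 states the problem and the main theorem. Section 3 introduces look-ahead barriers, which Section 4 uses to prove the upper bound. Section 5 proves the lower bounds.

### 1.1 Related Work

*Nonsmooth Barrier Functions:* Barriers built from minima and maxima go back to Glotfelter et al. [2]. The definition studied here is that of [1], which builds on the control Lyapunov functions of [3]. The mixed condition is a strict form of the classical tangency condition for control invariance [4]. Recent work on unions of invariant sets includes [5,6].

*Corners of Polytopic Certificates:* The closest work is by Cinto et al. They showed in [7] that a polytopic Lyapunov function of an averaged system can have corners at which no mode decreases it. In [8], the problem is repaired by passing to a smooth weighted $p$-norm. We determine what the repair costs when the certificate must stay polyhedral. We know of no earlier bounds for this problem beyond the $O(\varepsilon^{-(n-1)})$ obtained by discretizing all normal directions.

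*Size of Certificates:* Ahmadi and Jungers [9] proved that, under arbitrary switching, the number of facets of a polytopic Lyapunov function cannot be bounded in terms of the dimension. In our examples a simplex is control invariant, so the growth is due only to the single-mode condition.

*Degree and Illumination:* Degree arguments in control go back at least to Brockett [10], and have been applied to safety in [11,12]. We use them to count facets. For constant vector fields, the single-mode condition says that the vectors $b_l$ *illuminate* the polytope [13]. The bound $2^n$ for decomposing a positively spanning set into pointed cones is due to Schoch [14], and the upper bound in Theorem 17 is a polytopal variant of it.

### 1.2 Notation

We write $[m]=\{1,\dots,m\}$, $c^t$ for the transpose, $\|\cdot\|$ for the Euclidean norm, $e_j$ for the unit vectors and $\operatorname{co}$ for the convex hull. The set of probability vectors on a finite set $J$ is $\Delta_J$, and $\Delta_m=\Delta_{[m]}$. The support of $p$ is $\operatorname{supp}p$. Throughout, $n\ge2$ and $q=\lfloor (n-1)/2\rfloor$.

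## 2 Problem Statement

An *instance* consists of modes $f_l(x)=A_lx+b_l$ on $\mathbb R^n$ for $l\in[m]$, a nonempty compact initial set $X_0$, and a closed unsafe set $X_u$. For $\mu\in\Delta_m$, let $f_\mu=\sum_l\mu_lf_l$.

A *polyhedral function* with $k$ pieces is $B=\max_{i\in[k]}B_i$, where $B_i(x)=c_i^tx-d_i$. Piece $i$ is *active* at $x$ if $B_i(x)=B(x)$. We put $CI(B)=\{x\mid B(x)\le0\}$, and call $B$ *bounded* if this set is bounded.

**Definition 1 (Pure and Mixed CBFs).** A polyhedral function $B$ is a *pure CBF* if the following hold for some $\lambda\in\mathbb R$:

- **(C1)** $B<0$ on $X_0$.
- **(C2)** $B>0$ on $X_u$.
- **(C3)** For each $x\in CI(B)$ there is $l\in[m]$ such that $c_i^tf_l(x)<-\lambda B(x)$ for all active $i$.

It is a *mixed CBF* if the same conditions hold with $f_l$ replaced by $f_\mu$, for some $\mu\in\Delta_m$ depending on $x$.

Pure CBFs are those of [1, Def. 3]. By the viability theorem [4], a mixed CBF makes $CI(B)$ control invariant for $\dot x\in\operatorname{co}\{f_1(x),\dots,f_m(x)\}$.

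**Definition 2 (Margin).** Let $B$ be a bounded mixed CBF, and let $V$ be the maximum of $|c_i^tf_l(x)|$ over all $i$, $l$ and $x\in CI(B)$. Then $B$ has *margin* $\varepsilon\in(0,1]$ if, whenever $B(x)=0$, some $\mu\in\Delta_m$ satisfies $c_i^tf_\mu(x)\le-\varepsilon V$ for all active $i$.

By compactness, every bounded mixed CBF has a positive margin. The margin is unchanged by affine changes of coordinates and by rescaling time.

**Example 3.** For a small $\varepsilon>0$, consider the two modes
$$\dot x_1=-\varepsilon x_1,\qquad \dot x_2=-2\varepsilon x_2\pm1,\qquad \dot x_3=-3\varepsilon x_3\mp x_1,$$
with $X_0=\{(1,1,1)\}$ and $X_u=\{\|x\|_\infty\ge18\}$. The average of the modes is a stable diagonal system, and a tetrahedron gives a mixed CBF. Theorems 10 and 16 show that the smallest pure CBF has $\Theta(1/\varepsilon)$ pieces.

**Definition 4 (Price of Purity).** Consider all instances in $\mathbb R^n$ with at most $m$ modes that have a bounded mixed CBF with at most $k$ pieces and margin $\varepsilon$. Let $\kappa_{n,k,m}(\varepsilon)$ be the least $N$ such that each of them has a pure CBF with at most $N$ pieces.

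**Theorem 5.** *For fixed $n\ge2$, $k\ge n+1$ and $m\ge n/2$,*
$$\kappa_{n,k,m}(\varepsilon)=\Theta\big(\varepsilon^{-\lfloor (n-1)/2\rfloor}\big)\qquad\text{as }\varepsilon\to0 .$$

The upper bound is Theorem 10. The lower bound is trivial for $n=2$, and is Theorem 16 with $r=q$ for $n\ge3$.

## 3 Look-Ahead Barrier Certificates

### 3.1 Reduction to the Boundary

For any $\lambda$, condition (C3) implies the following.

- **(P)** Whenever $B(x)=0$, there is $l\in[m]$ such that $c_i^tf_l(x)<0$ for all active $i$.

We first show that (P) is enough for bounded barriers.

**Lemma 6.** *Let $B$ be bounded, $\emptyset\ne U\subseteq\Delta_m$ and $a\in\mathbb R$. Suppose that whenever $B(x)=0$, some $\mu\in U$ satisfies $c_i^tf_\mu(x)<a$ for all active $i$. Then there is $\delta>0$ such that, for each $x\in CI(B)$, some $\mu\in U$ satisfies $c_i^tf_\mu(x)<a$ for all $i$ with $B_i(x)\ge-\delta$.*

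**Proof.** Fix $x\in CI(B)$. On a neighborhood of $x$, the pieces that are negative at $x$ stay below some $-\delta_x<0$, and the pieces that vanish at $x$ satisfy the inequality with the $\mu$ chosen at $x$. Take a finite subcover and the least $\delta_x$. ∎

**Lemma 7.** *If $B$ is bounded and satisfies (P), then it satisfies (C3) for all large $\lambda$. Moreover, for small $\delta>0$, the function $\max(B,-\delta)$ satisfies (C3) for every $\lambda>0$. The same holds for the mixed versions of (P) and (C3).*

**Proof.** Apply Lemma 6 with $a=0$, taking $U=\{e_1,\dots,e_m\}$ in the pure case and $U=\Delta_m$ in the mixed case. Where $-\delta\le B\le0$, the condition holds for all $\lambda\ge0$. Where $B<-\delta$, it holds once $\lambda\delta$ exceeds every $|c_i^tf_l|$ on $CI(B)$. For the constant piece $-\delta$, the condition reads $0<\lambda\delta$. ∎

Thus prescribing a rate $\lambda>0$ adds at most one piece to any upper bound below.

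### 3.2 A Matrix Game

Let $g_j$, $j\in J$, be finitely many affine functions, and let $g=\max_jg_j$. Let $s>0$, and let $M\in\mathbb R^{J\times m}$ have entries in $[-2,2]$. The *look-ahead function* is
$$\Phi(x)=\min_{\mu\in\Delta_m}\ \max_{j\in J}\ \big(g_j(x)+s(M\mu)_j\big).\tag{1}$$
If $M_{jl}$ estimates the derivative of $g_j$ in mode $l$, then $\Phi$ estimates the least value of $g$ that can be reached in time $s$.

Clearly $|\Phi-g|\le2s$. Call $j$ *near* at $x$ if $g_j(x)\ge g(x)-4s$. For every $\mu$, each index attaining the inner maximum in (1) is near. For $p\in\Delta_J$, put
$$v(p)=\min_l\,(p^tM)_l,\qquad \Phi_p=\sum_jp_jg_j+s\,v(p).$$

**Lemma 8.** *There is a finite set $\mathcal V\subseteq\Delta_J$ such that $\Phi=\max_{p\in\mathcal V}\Phi_p$ and the following hold.*

1. *At most $\binom{|J'|+m}{m}$ elements of $\mathcal V$ are supported in any given $J'\subseteq J$.*
2. *Suppose $\mu$ attains the minimum in (1) at $x$, and $\Phi_p(x)=\Phi(x)$. Then every $j\in\operatorname{supp}p$ is near at $x$, and $(p^tM)_l=v(p)$ for every $l\in\operatorname{supp}\mu$.*

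**Proof.** By the minimax theorem, $\Phi(x)$ is the maximum of $\sum_jp_jg_j(x)+sv$ over the pointed polyhedron
$$H=\{(p,v)\mid p\in\Delta_J,\ v\le(p^tM)_l\text{ for all }l\}.$$
Its vertices have the form $(p,v(p))$. Let $\mathcal V$ be the set of these $p$.

The face of $H$ on which $\operatorname{supp}p\subseteq J'$ has dimension $|J'|$ and at most $|J'|+m$ facets. This gives item 1. In the situation of item 2, both inequalities in
$$\Phi_p(x)\le\sum_jp_j\big(g_j(x)+s(M\mu)_j\big)\le\Phi(x)$$
are equalities. The first equality gives the claim on $\operatorname{supp}\mu$, and the second gives the claim on $\operatorname{supp}p$. ∎

Item 2 says that every mode used by $\mu$ is a best mode for *all* active pieces of $\Phi$ at once. This already settles the case of a common matrix.

**Theorem 9.** *If $A_1=\dots=A_m$ and there is a bounded mixed CBF with $k$ pieces, then there is a pure CBF with at most $\binom{k+m}{m}$ pieces.*

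**Proof.** Scale the mixed CBF $B$ so that $|c_i^tb_l|\le1$. Use (1) with $g_i=B_i$ and $M_{il}=c_i^tb_l+1$, so that $B\le\Phi\le B+2s$. Take $\delta$ from Lemma 6 with $U=\Delta_m$ and $a=0$. Choose $s\le\delta/6$ such that $B+2s<0$ on $X_0$. Then $\Phi$ is bounded and satisfies (C1) and (C2).

Let $\Phi(x)=0$. Then $x\in CI(B)$, and every near index has $B_i(x)\ge-6s\ge-\delta$. Hence some $\mu^*$ satisfies $\nabla\Phi_p^tf_{\mu^*}(x)<0$ for all active $p$.

Let $\mu$ attain the minimum in (1), and fix $l\in\operatorname{supp}\mu$. For each active $p$, the mode $l$ minimizes $(p^tM)_l$. This quantity differs from $\nabla\Phi_p^tf_l(x)$ by a term independent of $l$. Therefore $\nabla\Phi_p^tf_l(x)\le\nabla\Phi_p^tf_{\mu^*}(x)<0$. This proves (P), and Lemma 7 applies. ∎

## 4 From Mixed to Pure Barriers

**Theorem 10.** *Let $B$ be a bounded mixed CBF with $k$ pieces and margin $\varepsilon$. Then there is a pure CBF $\tilde B$ with $CI(\tilde B)\subseteq CI(B)$ and at most $C(n,k,m)\,\varepsilon^{-q}$ pieces. For fixed $n$ and $m$, the constant is polynomial in $k$.*

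The constant does not depend on $X_0$. Hence $CI(\tilde B)$ can be made to contain any given compact subset of $\{B<0\}$.

The proof occupies this section. We cut off the faces of dimension at most $n-q-2$ with a look-ahead function, and then round the remaining faces.

### 4.1 Normalization

Scale $B$ so that $V=1$, and put
$$h=\varepsilon/16,\qquad G_{il}(x)=c_i^tf_l(x),\qquad G_{i\mu}(x)=c_i^tf_\mu(x).$$
Apply Lemma 6 with $U=\Delta_m$ and $a=-15h$, and call the resulting constant $2\delta$.

Add to each $B_i$ a generic constant in $(0,\delta)$, small enough to preserve (C1). Genericity ensures that pieces with linearly dependent gradients have no common zero. We keep the name $B$ and write $P=CI(B)$. This polytope is contained in the original one, so $|G_{il}|\le1$ on $P$. Each $x\in P$ has a mixture $\mu^*=\mu^*(x)$ with
$$G_{i\mu^*}(x)\le-15h\quad\text{whenever }B_i(x)\ge-\delta.\tag{2}$$

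By John's theorem, we can choose affine coordinates in which $P$ contains the unit ball and lies in the ball of radius $n$. Each $G_{il}$ is then affine and bounded by $1$ on the unit ball, so it is $1$-Lipschitz.

For $S\subseteq[k]$ with $|S|=q+2$, let
$$F_S=\{x\in P\mid B_i(x)=0\text{ for all }i\in S\},\qquad F=\bigcup_SF_S .$$
Each $F_S$ has dimension at most $n-q-2\le q$. The set $F$ contains the vertices of $P$, since $q+2\le n$.

Choose a maximal $h$-separated subset $Z_S$ of each $F_S$. By comparing volumes, $|Z_S|\le(1+2n/h)^q$, and any ball of radius $6h$ contains at most $13^q$ points of $Z_S$. Let $W$ be the set of pairs $w=(S,z_w)$ with $z_w\in Z_S$.

### 4.2 Cutting the Low-Dimensional Faces

We attach an affine function to each $w=(S,z_w)$, using the standard paraboloid lifting of Voronoi diagrams:
$$\ell_w(x)=K\sum_{i\in S}B_i(x)+\|x\|^2-\|x-z_w\|^2+4n^2+1,\qquad\phi=\max_{w\in W}\ell_w .$$
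Then $\phi\ge1$ on $F$. If $x\in P$ and $\ell_w(x)\ge-1$, then $\sum_{i\in S}B_i(x)\ge-(5n^2+2)/K$. By compactness, we can fix $K$ so large that this forces $\operatorname{dist}(x,F_S)\le h$.

**Lemma 11.** *If $x\in P$, $\phi(x)\ge-h^2$ and $\ell_w(x)\ge\phi(x)-h^2$, then $\|x-z_w\|\le3h$.*

**Proof.** Let $w=(S,z_w)$. Since $\ell_w(x)\ge-1$, some $z'\in Z_S$ satisfies $\|x-z'\|\le2h$. The inequality $\ell_w(x)\ge\ell_{(S,z')}(x)-h^2$ gives $\|x-z_w\|^2\le\|x-z'\|^2+h^2\le5h^2$. ∎

Choose $\eta>0$ so small that $B+\eta\phi<0$ on $X_0$ and, for all $w$ and $l$,
$$\eta|\phi|\le\delta/2,\qquad\eta|\nabla\ell_w^tf_l|\le h\qquad\text{on }P.$$
Then choose $s>0$ such that $4s\le\eta h^2$, $12s\le\delta$, and $B+\eta\phi+2s<0$ on $X_0$.

Let $\Phi$ be the look-ahead function with $J=[k]\times W$ and
$$g_{(i,w)}=B_i+\eta\ell_w,\qquad M_{(i,w),l}=G_{il}(z_w)+9h .$$
Here $g=B+\eta\phi$. Hence $\Phi<0$ on $X_0$, and $\Phi\ge\eta-2s>0$ on $F$.

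The next lemma is the key step. It provides a mixture that decreases the original pieces *on average*, while *each* mode it uses decreases all active pieces of $\Phi$. We can therefore round the original corners afterwards without refining $\Phi$.

**Lemma 12.** *Let $x\in P$ satisfy $\Phi(x)=0$, and let $\mu$ attain the minimum in (1) at $x$.*

1. *If $(i,w)$ is near at $x$, then $\|x-z_w\|\le3h$.*
2. *If $\Phi_p(x)=0$ and $l\in\operatorname{supp}\mu$, then $\nabla\Phi_p^tf_l(x)\le-8h$.*
3. *For every $i\in[k]$, $G_{i\mu}(x)\le-6h-B_i(x)/s$.*

**Proof.** *Item 1.* We have $B(x)+\eta\phi(x)\ge-2s$ and $B(x)\le0$. Therefore $\phi(x)\ge-h^2$ and $B(x)\ge-2s-\delta/2$. A near index $(i,w)$ satisfies
$$\big(B(x)-B_i(x)\big)+\eta\big(\phi(x)-\ell_w(x)\big)\le4s,$$
and both terms are nonnegative. Thus $\ell_w(x)\ge\phi(x)-h^2$, and Lemma 11 gives item 1.

We also get $B_i(x)\ge-6s-\delta/2\ge-\delta$. By (2) and the Lipschitz bound,
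$$(M\mu^*)_j\le-15h+3h+9h=-3h\quad\text{for every near }j.\tag{3}$$

*Item 2.* By Lemma 8 and (3), $(p^tM)_l=v(p)\le p^tM\mu^*\le-3h$. Every $j=(i,w)\in\operatorname{supp}p$ is near, so
$$\nabla g_j^tf_l(x)\le G_{il}(z_w)+3h+h=M_{jl}-5h .$$
Averaging with weights $p_j$ gives item 2.

*Item 3.* Let $j=(i',w)$ attain the inner maximum in (1) for the mixture $\mu^*$. This index is near, so (3) gives $0=\Phi(x)\le g_j(x)-3hs$. Since $B_{i'}(x)\le0$, it follows that $\ell_w(x)>0$. For this $w$ and any $i$, optimality of $\mu$ gives
$$B_i(x)+\eta\ell_w(x)+s\big(G_{i\mu}(z_w)+9h\big)\le0 .$$
Drop the positive term $\eta\ell_w(x)$ and use $\|x-z_w\|\le3h$. ∎

### 4.3 Rounding the Remaining Faces

Let $R=\{x\in P\mid\Phi(x)\le0\}$ and $N=\lceil(q+1)/h\rceil$. The set $R$ is compact and disjoint from $F$. Hence, for all small $\rho>0$, the set
$$I(x)=\{i\mid B_i(x)\ge-N\rho\}$$
has at most $q+1$ elements for every $x\in R$. Fix such a $\rho$ with $N\rho\le\min(\delta,hs)$ and $B+\rho<0$ on $X_0$.

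Let $\Theta$ be the set of $\theta\in\Delta_k\cap\frac1N\mathbb Z^k$ with $|\operatorname{supp}\theta|\le q+1$. Define
$$\Psi_\theta=\sum_i\theta_iB_i+\rho\,(1-\|\theta\|^2),\qquad\Psi=\max_{\theta\in\Theta}\Psi_\theta .$$
Since $\Theta$ contains the unit vectors, $B\le\Psi\le B+\rho$.

**Lemma 13.** *Let $x\in R$ and $\Psi(x)=\Psi_\theta(x)=\Psi_{\theta'}(x)=0$. Then $\theta$ and $\theta'$ are supported in $I(x)$, and $\|\theta-\theta'\|_1\le h$.*

**Proof.** We have $\sum_i\theta_iB_i(x)\ge-\rho$, and no term is positive. If $\theta_i\ge1/N$, then $B_i(x)\ge-N\rho$. This proves the claim about supports.

For the distance, we use the usual exchange argument for separable convex functions. Suppose $\theta_i-\theta_i'\ge2/N$. Choose $j$ with $\theta'_j-\theta_j\ge1/N$, and put $u=(e_i-e_j)/N$. Both $\theta-u$ and $\theta'+u$ are probability vectors supported in $I(x)$, so they belong to $\Theta$. Moreover,
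$$\|\theta-u\|^2+\|\theta'+u\|^2\le\|\theta\|^2+\|\theta'\|^2-2/N^2 .$$
Hence $\Psi_{\theta-u}(x)+\Psi_{\theta'+u}(x)>0$, which contradicts $\Psi(x)=0$.

By symmetry, $\|\theta-\theta'\|_\infty\le1/N$. Therefore $\|\theta-\theta'\|_1\le(q+1)/N\le h$. ∎

### 4.4 Proof of Theorem 10

Let $\mathcal V'$ be the set of $p\in\mathcal V$ such that $\Phi_p(x)=\Phi(x)=0$ for some $x\in P$. Define
$$\tilde B=\max\Big(\Psi,\ \max_{p\in\mathcal V'}\Phi_p\Big).$$

**Size.** We have $|\Theta|\le\binom k{q+1}(N+1)^q$ and $|W|\le\binom k{q+2}(1+2n/h)^q$. By Lemmas 8 and 12, each $p\in\mathcal V'$ is supported in one of the sets
$$J_w=\{(i,w')\mid\|z_{w'}-z_w\|\le6h\},\qquad w\in W.$$
Each $J_w$ has at most $L=13^qk\binom k{q+2}$ elements. Lemma 8 gives $|\mathcal V'|\le|W|\binom{L+m}{m}$, so the number of pieces is as claimed.

**Conditions (C1) and (C2).** Both $\Psi$ and $\Phi$ are negative on $X_0$, which gives (C1). Since $\Psi\ge B$, we have $CI(\tilde B)\subseteq P$, which gives (C2).

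In fact, $CI(\tilde B)\subseteq R$. Let $x\in P$ satisfy $\Phi(x)>0$, and take $x_0\in X_0$. There is a point $y$ strictly between $x_0$ and $x$ with $\Phi(y)=0$. Any $p\in\mathcal V$ active at $y$ belongs to $\mathcal V'$. Since $\Phi_p(x_0)<0=\Phi_p(y)$, we get $\Phi_p(x)>0$, so $x\notin CI(\tilde B)$.

**Condition (P).** Let $\tilde B(x)=0$, so that $x\in R$. If $\Phi(x)=0$, let $\mu$ attain the minimum in (1). If $\Phi(x)<0$, no $\Phi_p$ is active, and we take $\mu=\mu^*(x)$. By Lemma 12 and (2), in both cases:

- every mode in $\operatorname{supp}\mu$ strictly decreases every active piece $\Phi_p$;
- $G_{i\mu}(x)\le-5h$ for all $i\in I(x)$.

If no $\Psi_\theta$ is active, any mode in $\operatorname{supp}\mu$ works. Otherwise, fix an active $\Psi_\theta$. Since $\sum_i\theta_iG_{i\mu}(x)\le-5h$, some $l\in\operatorname{supp}\mu$ satisfies $\sum_i\theta_iG_{il}(x)\le-5h$. By Lemma 13 and $|G_{il}(x)|\le1$, every active $\Psi_{\theta'}$ has derivative at most $-4h$ in mode $l$. Thus mode $l$ decreases all active pieces of $\tilde B$.

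Lemma 7 now gives (C3). ∎

## 5 Lower Bounds for Min-Max Multiple Barriers

A min-max CBF in the sense of [1, Section 6] is a pointwise minimum of finitely many barriers. Each component is a maximum or a minimum of affine functions, and satisfies (C2) and the single-mode decrease condition on its own.

**Definition 14 (Certificate for a State).** A polyhedral function $B$ *certifies* $x_0$ if $B(x_0)\le0$ and $B$ satisfies (C2) and (P).

In every instance of this section, $X_0=\{x_0\}$ and $X_u$ meets every half-space. A nonempty zero sublevel set of a minimum of affine functions contains a half-space, so components of min type contribute nothing. Hence any min-max CBF whose invariant region contains $x_0$ has a component that certifies $x_0$. Our lower bounds therefore apply to pure CBFs and to min-max CBFs, for every $\lambda$.

If $B$ certifies $x_0$, then each $x\in CI(B)$ has a mode $l$ with
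$$B\big(x+\tau f_l(x)\big)<0\quad\text{for all small }\tau>0.\tag{4}$$
In particular, $CI(B)$ has nonempty interior.

**Lemma 15.** *Let $Y\subset\mathbb R^d$, $d\ge2$, be a polytope with nonempty interior. Assign to each vertex $y$ a vector $\nu(y)$ such that $\beta^t\nu(y)<0$ for the outer normal $\beta$ of every facet through $y$. Then every $u\ne0$ is a nonnegative combination of the vectors assigned to the vertices of a single facet.*

**Proof.** Triangulate the boundary complex of $Y$ without new vertices, and extend $\nu$ affinely over each simplex. If $y$ lies on a facet with outer normal $\beta$, then $\nu(y)$ is a convex combination of the vectors at the vertices of that facet. In particular, $\beta^t\nu(y)<0$.

For an interior point $y_0$, we also have $\beta^t(y_0-y)<0$. The straight-line homotopy from $\nu(y)$ to $y_0-y$ therefore never vanishes on $\partial Y$. Thus $\nu/\|\nu\|$ is homotopic to a homeomorphism from $\partial Y$ to the unit sphere. It has degree $\pm1$, so it is onto. ∎

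### 5.1 Optimality of the Exponent

We use a damped variant of Brockett's nonholonomic integrator [10]. Fix $1\le r\le q$. Write $x=(\xi,y)$ with $\xi\in\mathbb R^{n-r-1}$ and $y\in\mathbb R^{r+1}$. Since $n-r-1\ge r$, we may let $\bar\xi$ denote the first $r$ coordinates of $\xi$.

In $\mathbb R^r$, put $a_l=e_l$ for $l\in[r]$ and $a_{r+1}=-\sum_{l\in[r]}e_l$. With $\Lambda=\operatorname{diag}(1,\dots,n)$ and $\varepsilon\in(0,1]$, define
$$f_l(x)=-\varepsilon\Lambda x+\big(0,\ a_l,\ -\bar\xi^ta_l\big),\qquad l\in[r+1].\tag{5}$$
Let $x_0=(1,\dots,1)$ and $X_u=\{\|x\|_\infty\ge2n^2\}$. Example 3 is the case $n=3$.

**Theorem 16.** *There is $c_n>0$ such that the instance (5) has a bounded mixed CBF with $n+1$ pieces and margin $c_n\varepsilon$, while every polyhedral function that certifies $x_0$ has at least $c_n\varepsilon^{-r}$ pieces.*

**Proof.** All implied constants depend only on $n$.

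**The mixed CBF.** Take the pieces $-x_j-1$ for $j\in[n]$, and $\sum_jx_j-n^2$. They define a simplex that has $x_0$ in its interior and misses $X_u$.

The uniform mixture of the modes is $-\varepsilon\Lambda x$. On the facet $x_j=-1$, the corresponding piece has derivative $-j\varepsilon$. On the last facet, the derivative is $-\varepsilon\sum_jjx_j\le-\varepsilon$, because $\sum_jj(x_j+1)\ge n^2+n$ there. Since $V=O(1)$, Lemma 7 gives the first claim.

**Projection.** Let $B$ certify $x_0$, and put $Q=CI(B)$. We may assume that $\varepsilon$ is small. By (C2), $Q$ lies in the box $\|x\|_\infty<2n^2$. Let $\pi(x)=\xi$, and let $\Lambda'$ be the block of $\Lambda$ acting on $\xi$.

By (4), the field $-\Lambda'\xi$ lies in the tangent cone of the polytope $\pi(Q)$ at each of its points. By Nagumo's theorem [4], $\pi(Q)$ is invariant for this field. It therefore contains the curve
$$(\tau,\tau^2,\dots,\tau^{n-r-1}),\qquad0<\tau\le1,$$
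whose convex hull has nonempty interior. Fix a closed ball $D$ in that interior, and $\gamma>0$ such that $\xi+\gamma\Lambda'\xi$ lies in the hull for all $\xi\in D$. Both are independent of $B$ and $\varepsilon$.

**An inward field on each slice.** Fix $\xi\in D$. The slice $Y=\{y\mid(\xi,y)\in Q\}$ is a polytope with nonempty interior in $\mathbb R^{r+1}$. Choose $x'\in Q$ with $\pi(x')=\xi+\gamma\Lambda'\xi$.

For a vertex $y$ of $Y$, put $x=(\xi,y)$. Then $B(x)=0$; let $l(y)$ be the mode given by (P). The vector
$$f_{l(y)}(x)+\frac\varepsilon\gamma\,(x'-x)$$
has zero $\xi$-component, so we can write it as $(0,\nu(y))$. By (5),
$$\nu(y)=\big(a_{l(y)},\,-\bar\xi^ta_{l(y)}\big)+O(\varepsilon).\tag{6}$$
Let $\beta_i$ be the $y$-part of $c_i$. Every piece active at $x$ satisfies $c_i^t(x'-x)\le0$, and hence $\beta_i^t\nu(y)<0$. Each facet of $Y$ is cut out by some piece $i$ and has outer normal $\beta_i\ne0$. Thus Lemma 15 applies.

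**A facet that determines $\bar\xi$.** Apply Lemma 15 with $u=e_{r+1}$, and let $i$ be a piece that cuts out the resulting facet. Some convex combination of the vectors $\nu(y)$ at its vertices vanishes in the first $r$ coordinates. By (6), the same combination of the $a_{l(y)}$ has norm $O(\varepsilon)$.

Any $r$ of the vectors $a_l$ are linearly independent, so their convex hull has positive distance from the origin. For small $\varepsilon$, all $r+1$ modes must therefore occur at the vertices of this facet.

Write $\beta_i/\|\beta_i\|=(\omega,\omega_0)\in\mathbb R^r\times\mathbb R$. By (6), $(\omega-\omega_0\bar\xi)^ta_l\le O(\varepsilon)$ for every $l$. The $a_l$ positively span $\mathbb R^r$, so $\|\omega-\omega_0\bar\xi\|=O(\varepsilon)$. Since $\bar\xi$ is bounded and $(\omega,\omega_0)$ is a unit vector, $|\omega_0|$ is bounded away from zero. Hence
$$\|\bar\xi-\omega/\omega_0\|=O(\varepsilon).$$

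**Counting.** The point $\omega/\omega_0$ depends only on the piece $i$. The fixed $r$-dimensional ball $\{\bar\xi\mid\xi\in D\}$ is thus covered by balls of radius $O(\varepsilon)$, at most one for each piece. Comparing volumes gives the bound. ∎

### 5.2 Constant Vector Fields

The bound of Theorem 9 is independent of the margin, but it cannot be made polynomial in $n$, $k$ and $m$.

**Theorem 17.** *Let $f_l=b_l$, where the nonzero vectors $b_l$ positively span $\mathbb R^n$. Let $x_0=0$ and $X_u=\{\|x\|_\infty\ge1\}$. Then there is a bounded mixed CBF with $n+1$ pieces, and the following hold.*

1. *If the $b_l$ lie on $n$ lines through the origin, then there is a pure CBF with $2^n$ pieces, and no polyhedral function with fewer pieces certifies $x_0$.*
2. *Otherwise, there is a pure CBF with at most $\frac34\,2^n$ pieces.*

**Proof.** Any small simplex around the origin gives a mixed CBF, because a positive multiple of $-x$ lies in $\operatorname{co}\{b_1,\dots,b_m\}$.

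**Lower bound.** In case 1, choose linear coordinates in which the modes are positive multiples of the vectors $\pm e_j$. Let $B$ certify $x_0$. Apply Lemma 15 to the polytope $CI(B)$, with the modes given by (P), and to any $u\in\{-1,1\}^n$. For each $j$, a positive multiple of $u_je_j$ must occur at a vertex of the resulting facet. The outer normal of that facet therefore has sign vector $-u$. This gives $2^n$ distinct facets.

**Upper bounds.** Let $S$ be a minimal positively dependent subset of the $b_l$, with $|S|=d+1$. We claim that there is a simplicial polytope $T$ such that:

- the origin is interior to $T$;
- each vertex of $T$ is a positive multiple of some $b_l$;
- $T$ has at most $(d+1)2^{n-d}\le2^n$ facets.

We use induction on the dimension, starting from dimension one. The set $\operatorname{co}S$ is a $d$-simplex with the origin in its relative interior. Let $E$ be its span. If $d=n$, take $T=\operatorname{co}S$.

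Otherwise, the nonzero projections $b_l'$ of the $b_l$ on $E^\perp$ positively span $E^\perp$. Induction gives a polytope $T'\subset E^\perp$ with vertices $\alpha_lb_l'$, $\alpha_l>0$, and at most $2^{n-d}$ facets. The free sum $\operatorname{co}(S\cup T')$ is simplicial and has at most $(d+1)2^{n-d}$ facets.

Move each vertex $\alpha_lb_l'$ to $\alpha_l\big(b_l'+\tau(b_l-b_l')\big)$. For small $\tau>0$, this preserves the combinatorial type and keeps the origin in the interior. Stretching $E$ by $1/\tau$ now gives $T$ and proves the claim.

Take one piece for each facet of a small positive multiple of $-T$. At a boundary point $x$, choose a vertex $-\alpha b_l$ of the smallest face containing $x$. Every piece active at $x$ vanishes at that vertex and is negative at the origin, so $c_i^tb_l<0$. Thus (P) holds, and Lemma 7 gives a pure CBF.

If some $S$ has $d\ge2$, then $(d+1)2^{n-d}\le\frac34\,2^n$. Suppose instead that every $S$ has two elements. By Carathéodory's theorem, applied to $-b_l$, every $b_l$ belongs to some $S$. Hence the set of directions is symmetric. If it occupied more than $n$ lines, there would be a minimal linear dependence involving at least three lines. By symmetry, its coefficients could be made positive, a contradiction. So we are in case 1. ∎

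### 5.3 Unbounded Barriers

Finally, the boundedness assumption in Theorem 10 cannot be dropped.

**Theorem 18.** *Consider the two modes*
$$\dot x_1=1,\qquad\dot x_2=\pm2-x_2,\qquad\dot x_3=\mp x_1-1,$$
*with $x_0=0$ and $X_u=\{|x_2|\ge2\}\cup\{x_3\ge2\}$. There is a mixed CBF with three pieces, but no polyhedral function certifies $x_0$.*

**Proof.** The average of the modes is $(1,-x_2,-1)$. With this mixture and $\lambda=1$, the function $\max(x_2-1,\,-x_2-1,\,x_3-1)$ is a mixed CBF.

Suppose that $B$ certifies $x_0$. The projection of $CI(B)$ on the $x_1$-axis is a closed interval containing $0$, and by (4) it has no right endpoint. For each $\tau\ge0$, the slice $x_1=\tau$ is therefore a nonempty polyhedron on which $|x_2|<2$ and $x_3<2$. Choose $x$ in this slice by maximizing first $x_2$ and then $x_3$. Then $B(x)=0$.

At $x$, a piece with gradient $(\alpha,\beta,\gamma)$ has derivative
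$$\alpha+\beta(\pm2-x_2)+\gamma(\mp\tau-1)$$
in mode $\pm$. There are finitely many pieces, so we can take $\tau$ so large that:

- every piece with $\gamma>0$ increases in mode $-$;
- every piece with $\gamma<0$ increases in mode $+$;
- no piece with $\gamma=0$ and $\alpha\ne0$ vanishes at $x$.

Since $x_3$ cannot be increased, some active piece has $\gamma>0$. The mode given by (P) must therefore be $+$, and all active pieces have $\gamma\ge0$.

Since $x_2$ is maximal, the direction $(0,1,-L)$ leaves the slice for every $L>0$. Taking $L$ large shows that some active piece has $\gamma=0$ and $\beta>0$. This piece has $\alpha=0$, so its derivative in mode $+$ is $\beta(2-x_2)>0$. This contradicts (P). ∎

## 6 Conclusion

For bounded polyhedral barriers, requiring a single mode at each corner loses no instances. Its worst-case cost is $\Theta(\varepsilon^{-\lfloor(n-1)/2\rfloor})$ pieces when there are at least $n/2$ modes, and unions of small barriers do not avoid this cost. For unbounded barriers, the requirement can rule out every certificate. These results suggest searching for a small bounded mixed CBF first and converting it afterwards.

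Two questions remain open. With $m<n/2$ modes, our bounds place the exponent between $m-1$ and $\lfloor(n-1)/2\rfloor$. Also, our lower bounds use nonconvex unsafe sets. The definition in [1] allows these, but the verifier there takes a single convex polytope, and we do not know whether the same lower bounds hold under that restriction.
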